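# The price of affine equivariance in Bayesian nonparametric density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayes specification makes the location-scale Dirichlet process mixture of Gaussians (DPM-G) exactly equivariant under affine transformations of the data. We ask what this property costs and how close a genuine prior can come to it. First, every positive, symmetric, affine equivariant density estimator has a competitor with a strictly better leave-one-out score on every dataset in general position. Second, in dimension $d\ge2$, we bound from below the distance between the posterior mean under an arbitrary prior and the class of equivariant estimators. The bound is explicit, holds for every sample size $n\ge d+1$, and is of order $n^{-2}$ with an optimal constant. Third, every equivariant estimator can be improved by this margin at all densities simultaneously, without losing invariance to the units of measurement. A standardised DPM-G model attains the order of the bound, on average over $n$. In dimension one, a vague hyperprior brings the DPM-G model arbitrarily close to equivariance.

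## 1 Introduction

When the components of an observation are incommensurable, no coordinate system on the sample space is privileged, and one would like a density estimate not to depend on the one chosen. Arbel, Corradin and Nipoti (2018), motivated by measurements of position, velocity and metallicity of stars, study this requirement for the DPM-G model (Lo, 1984; Müller et al., 1996). They offer two ways of meeting it. With fixed hyperparameters, inference is Bayesian and the effect of a given affine map fades as the sample grows. With hyperparameters built from the sample mean and covariance, inference is exactly equivariant but no longer derives from a prior.

It is natural to ask whether the two virtues can be combined, at least approximately, for instance through a very diffuse hyperprior. If they cannot, one would like to know what is lost by choosing equivariance.

The closest earlier results concern parametric models. James and Stein (1961) improved on the best equivariant estimator of a Gaussian covariance matrix by passing to the triangular group, a device that we borrow. The phenomenon reflects the non-amenability of the general linear group (Bondar and Milnes, 1981). Eaton and Sudderth (1999) prove strong inconsistency of invariant predictive rules other than the right Haar rule, for groups acting transitively on the parameter space. Under Kullback–Leibler loss, Komaki (2006) obtains asymptotic improvements of order $n^{-2}$ from superharmonic priors, and Boisbunon and Maruyama (2014) dominate the best equivariant predictive density for Gaussian data with unknown variance. Outside parametric families, Chen and Cherapanamjeri (2023) quantify the cost of equivariance in robust mean estimation, Tokdar and Martin (2021) combine a Haar prior with Dirichlet process mixtures, and Petrone et al. (2014) study the merging of Bayes and empirical Bayes posteriors. We are not aware of an answer to our question for densities of unknown shape, on which the group is far from transitive.

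Our contribution is three-fold. First, we show that equivariant density estimators are inadmissible in the model of all densities. Second, for $d\ge2$, we prove a finite sample lower bound valid for every prior, and convert it into a guaranteed margin of improvement. Third, we show that the bound is sharp and identify DPM-G specifications that are nearly equivariant.

Section 2 sets up the notation. Section 3 states the results, first for finite samples and then for large $n$. Section 4 concludes, and the proofs are collected in Appendix A.

## 2 Modelling framework

Let $\mathscr F$ be the space of probability densities on $\mathbb R^d$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\rho^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$ for the squared Hellinger distance. Let $\mathcal G$ be the group of invertible affine maps $g(x)=Cx+b$, and put $\det g=\det C$ and $f_g=|\det g|^{-1}f\circ g^{-1}$. Let $\mathcal T$ be the subgroup for which $C$ is lower triangular with positive diagonal. It contains all changes of origin and of units.

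The DPM-G model is the random density
$$
\tilde f_\pi=\sum_{j\ge1}w_j\,\phi_d(\cdot\,;\mu_j,\Sigma_j),\qquad \sum_{j\ge1}w_j\delta_{(\mu_j,\Sigma_j)}\sim DP\big(\alpha,\;N_d(m_0,B_0)\times IW(\nu_0,S_0)\big),
$$
where $\phi_d$ is the Gaussian density and $\pi=(m_0,B_0,\nu_0,S_0)$. By Proposition 1 of Arbel et al. (2018), $(\tilde f_\pi)_g$ is a DPM-G with hyperparameters
$$
\pi_g=(Cm_0+b,\;CB_0C^\intercal,\;\nu_0,\;CS_0C^\intercal).\tag{1}
$$

Throughout, $n\ge d+1$ and $N=n+1$. Let $E_n$ be the set of $n$-tuples in general position, meaning that any $d+1$ of the points are affinely independent. Its complement is a null set. An *estimator* $q$ assigns measurably a density $q(\cdot\mid x)$ to each $x\in E_n$. Its risk is
$$
R_n(q,f)=\mathbb E_f\,\mathrm{KL}\big(f\,\|\,q(\cdot\mid X^{(n)})\big),
$$
where $X^{(n)}=(X_1,\dots,X_n)$ is an i.i.d. sample from $f$. For $\mathcal H\in\{\mathcal G,\mathcal T\}$, the estimator is *$\mathcal H$-equivariant* if $q(\cdot\mid hx)=q(\cdot\mid x)_h$ for all $h\in\mathcal H$ and $x\in E_n$. *Affine equivariant* means $\mathcal G$-equivariant.

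A *prior* $\Pi$ is any probability measure on $\mathscr F$. Let $m_n$ be the marginal density of $X^{(n)}$ and $p_n=m_{n+1}/m_n$ the posterior mean density. Expectations without subscript refer to the Bayesian joint law. Since
$$
\int R_n(q,f)\,\mathrm d\Pi=\int R_n(p_n,f)\,\mathrm d\Pi+\mathbb E\,\mathrm{KL}(p_n\|q),\tag{2}
$$
the Bayes risk given up by insisting on equivariance is
$$
\Delta_n^{\mathcal H}(\Pi)=\inf\{\mathbb E\,\mathrm{KL}(p_n\|q):\ q\text{ is }\mathcal H\text{-equivariant}\}.
$$
We write $\Delta_n$ for $\Delta_n^{\mathcal G}$.

## 3 Theoretical results

### 3.1 Inadmissibility of the empirical Bayes approach

Set $m_0$ equal to the sample mean, and $B_0$ and $S_0$ equal to fixed multiples of the sample covariance. By (1), the resulting posterior mean is affine equivariant. It is also positive and symmetric in the observations. The first result needs nothing more, so it also covers Gaussian kernel estimators applied to sphered data.

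For $x\in E_N$, let $x_{-i}$ be $x$ with $x_i$ removed, and define the leave-one-out score
$$
\mathrm{CV}(q,x)=\frac1N\sum_{i=1}^N\log q(x_i\mid x_{-i}).
$$

**Theorem 1.** *Let $d\ge1$, and let $q$ be an everywhere positive, symmetric, affine equivariant estimator. There is a symmetric estimator $\tilde q$ such that*
$$
\mathrm{CV}(\tilde q,x)>\mathrm{CV}(q,x)\qquad\text{for every }x\in E_N.
$$
*Consequently $R_n(\tilde q,f)<R_n(q,f)$ at every $f\in\mathscr F$ for which $R_n(q,f)<\infty$.*

By (2), this cannot happen to a posterior mean with finite Bayes risk. The competitor $\tilde q$ reweights $q$ by a potential of the Markov chain that repeatedly replaces one observation with a draw from $q$. The link between admissibility and recurrence goes back to Brown (1971) and Eaton (1992). Here the chain is built from the estimator alone, with no likelihood.

### 3.2 Proper priors and affine transformations of the data

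For $d\ge2$, the loss can be bounded from below in a way that does not depend on the estimator. For $a\in\mathcal T$ with matrix $A$, let
$$
\ell(a)=\sum_{i=1}^d(2i-d-1)\log A_{ii},\qquad D=\sum_{i=1}^d(2i-d-1)^2=\frac{d(d^2-1)}3 .
$$
Define
$$
J(f)=\liminf_{a\to\mathrm{id},\ \ell(a)\ne0}\frac{4\rho^2(f,f_a)}{\ell(a)^2},\qquad
\gamma_n(f)=\frac1{2N\big(1+\sqrt{NJ(f)}\big)^2},
$$
with $\gamma_n(f)=0$ if $J(f)=\infty$. Thus $J(f)$ is the Fisher information about $\ell(a)$ in the family $\{f_a:a\in\mathcal T\}$.

Since $\ell$ is a homomorphism, $J(f_a)=J(f)$ for $a\in\mathcal T$. Upper bounds on $J$ come from the maps $e^{\tau\Lambda}$, where $\Lambda=\mathrm{diag}(2i-d-1)$, for which $\ell(e^{\tau\Lambda})=\tau D$. For instance, every $g\in\mathcal G$ is an orthogonal map followed by an element of $\mathcal T$, so for smooth $f$
$$
\sup_{g\in\mathcal G}J(f_g)\le D^{-1}\int\|x\|^2\,\|\nabla f\|^2/f .
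$$
For every Gaussian density, $J=2/D$.

**Theorem 2.** *Let $d\ge2$. For every prior $\Pi$ on $\mathscr F$, every $n\ge d+1$ and every affine equivariant estimator $q$,*
$$
\mathbb E\,\mathrm{KL}(p_n\|q)\ge\int\gamma_n\,\mathrm d\Pi,\qquad
\mathbb E\,\rho^2(p_n,q)\ge\frac1{32}\int\gamma_n\,\mathrm d\Pi .
$$

The prior is subject to no condition, and its posterior need not be consistent. For hierarchical DPM-G models the bound becomes explicit. Let
$$
\kappa(\pi)=2+\frac d{\nu_0-d-1}+\nu_0\,\lambda_{\max}(S_0^{-1}B_0).
$$

**Proposition 1.** *Let $d\ge2$, and let $\Pi$ be a DPM-G prior with any hyperprior on $(\alpha,\pi)$ such that $\nu_0>d+1$ and $\bar\kappa=\mathbb E\,\kappa(\pi)<\infty$. Then*
$$
\Delta_n(\Pi)\ge\frac1{2N\big(1+\sqrt{N\bar\kappa/D}\big)^2}\sim\frac{d(d^2-1)}{6\,\bar\kappa\,n^2}.
$$

Because $\kappa(\pi_g)=\kappa(\pi)$, spreading the hyperprior over the specifications (1), however diffusely, leaves this bound unchanged.

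Theorem 2 has the following frequentist counterpart.

**Theorem 3.** *Let $d\ge2$. For every affine equivariant estimator $q$ there is a $\mathcal T$-equivariant estimator $\tilde q$ such that*
$$
R_n(\tilde q,f)\le R_n(q,f)-\gamma_n(f)\qquad\text{for every }f\in\mathscr F .
$$

The better estimator is still unaffected by the units of measurement, although it may depend on the order of the coordinates.

It follows that no affine equivariant estimator is minimax over a class on which $J$ is bounded and the minimax risk is finite. For example, $J$ is bounded on the affine images of the mixtures of $N_d(\mu,I)$ with $\|\mu\|\le r$; see (8) below.

### 3.3 Sharpness and large $n$ behaviour

We first show that the constant in $\gamma_n$ is optimal. Let $\psi$ be the digamma function.

**Proposition 2.** *Let $d\ge2$. The infimum of $\Delta_n(\Pi)$ over priors supported on Gaussian densities equals*
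$$
\delta_n=\frac12\sum_{i=1}^d(2i-d-1)\Big\{\psi\Big(\frac{n+1-i}2\Big)-\psi\Big(\frac{n-i}2\Big)\Big\}=\frac{d(d^2-1)}{12\,n^2}+O(n^{-3}).
$$
*Moreover, some affine equivariant estimator has finite risk at the Gaussian densities and cannot be improved by more than $\delta_n$ uniformly over them.*

This is a classical type of computation, included because $\gamma_n(f)\sim\delta_n$ for Gaussian $f$. Hence $\gamma_n$ cannot be multiplied by any constant larger than one, either in the first bound of Theorem 2 or in Theorem 3.

We now return to infinite mixtures. The *standardised DPM-G* is the random density $(f_0)_h$ obtained as follows. Let $\mu_*$ and $\Sigma_*$ be the mean and covariance of $\tilde f_\pi$, and let $f_0$ be the image of $\tilde f_\pi$ under $x\mapsto\Sigma_*^{-1/2}(x-\mu_*)$. Independently, let $h(x)=Cx+b$ have i.i.d. standard Gaussian entries. The result is again a Gaussian mixture with Dirichlet process weights.

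**Theorem 4.**

*(i) For every $d\ge1$, $\alpha$, $\pi$ and $\varepsilon>0$, there is a proper hyperprior on $\{\pi_g:g\in\mathcal G\}$ under which the DPM-G prior satisfies $\sum_{n\ge d+1}\Delta_n^{\mathcal T}(\Pi)<\varepsilon$. If $d=1$, the same is true with $\mathcal G$ in place of $\mathcal T$.*

*(ii) Let $d\ge2$ and $\nu_0>d+3$. For the standardised DPM-G there are constants $0<c_1<c_2<\infty$ such that, for all $n\ge d+1$,*
$$
\Delta_n(\Pi)\ge\frac{c_1}{n^2}\qquad\text{and}\qquad\sum_{k\ge n}\Delta_k(\Pi)\le\frac{c_2}n .
$$

By part (i), invariance to the units can be approached at an arbitrarily small total cost in any dimension, and Theorem 2 has no analogue on the real line. By part (ii), the average of $\Delta_k$ over $n\le k<2n$ is of exact order $n^{-2}$.

## 4 Conclusions

We investigated whether exact affine equivariance can be reconciled with a prior. In every dimension, a positive and symmetric equivariant estimator is inadmissible. On the real line, a proper hyperprior makes the discrepancy arbitrarily small. From dimension two onwards it has a floor, which depends on the prior only through a Fisher information.

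The floor is numerically modest in low dimension. For $d=4$ and $n=139$, the size of the astronomical dataset of Arbel et al. (2018), $\delta_n$ is about $3\times10^{-4}$. Its leading term grows like $d^3/n^2$.

Our domination results concern Kullback–Leibler loss, and the estimator in Theorem 3 is obtained by compactness. We have not found a closed form for it, nor the best constant in Theorem 4(ii).

## A Appendix

For $\mathcal H\in\{\mathcal G,\mathcal T\}$, an *$\mathcal H$-frame* is a measurable map $t:E_n\to\mathcal H$ such that $t(hx)=h\,t(x)$ for $h\in\mathcal H$. The *shape* of $x$ is the invariant $s=t(x)^{-1}x$, and $x$ is identified with the pair $(t,s)$.

The standard $\mathcal G$-frame $t_{\mathcal G}(x)$ is the map sending $0,e_1,\dots,e_d$ to $x_1,\dots,x_{d+1}$. The standard $\mathcal T$-frame is defined by the unique factorisation $t_{\mathcal G}=t_{\mathcal T}O$ with $O$ orthogonal.

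### A.1 Proof of Theorem 1

Let $K$ be the Markov kernel on $E_n$ that picks an index uniformly at random and replaces that point of $x$ with a draw from $q(\cdot\mid x)$. It commutes with $\mathcal G$ and with permutations. As $q>0$, it is irreducible with respect to Lebesgue measure.

We use three standard facts about irreducible kernels (Nummelin, 1984, Chapters 2, 3 and 5; Meyn and Tweedie, 2009, Chapters 5, 8 and 10).

- **M1.** An irreducible kernel $K$ is either recurrent or transient. Transience means that the space is a countable union of sets $A$ with $\sup_x\sum_jK^j(x,A)<\infty$.
- **M2.** The kernel $\bar K=\sum_{j\ge1}2^{-j}K^j$ satisfies $\bar K\ge\sigma\otimes\eta$, where $\eta$ is a probability measure and $\sigma\ge0$ is a function that is positive on a set of positive irreducibility measure.
- **M3.** A recurrent kernel has a nonzero sigma-finite invariant measure, unique up to a factor. If $\bar K$ is recurrent and $Q=\bar K-\sigma\otimes\eta$, then $\lambda=\eta\sum_{j\ge0}Q^j$ is such a measure, and $\lambda(\sigma)=1$.

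*Step 1: $K$ is transient.* Suppose it is recurrent. Then so is $\bar K$, since $\sum_{j\ge1}\bar K^j=\frac12\sum_{j\ge1}K^j$.

By equivariance, $\bar K$ moves $(t,s)$ to $(tt',s')$, where the law of $(t',s')$ depends only on $s$. The shapes therefore form a recurrent chain, with an invariant measure $\lambda_0$. The product of $\lambda_0$ and the right Haar measure $|\det C|^{-d}\,\mathrm db\,\mathrm dC$ of $\mathcal G$ is invariant for $\bar K$, so by M3 it is proportional to $\lambda$. The change of variable $t\mapsto gt$ gives
$$
\lambda(\sigma\circ g)=|\det g|^{-1}\lambda(\sigma)=|\det g|^{-1}.\tag{3}
$$

For $0<z<1$, put $U=\sum_{j\ge0}z^j\bar K^j$ and $V=\sum_{j\ge0}z^jQ^j$. The resolvent identities
$$
U=V+zV(\sigma\otimes\eta)U=V+zU(\sigma\otimes\eta)V
$$
give $U\sigma=c\,V\sigma$ and $\eta U=c\,\eta V$, where $c=1+z\,\eta U\sigma$. Also $V\sigma\le\sum_jQ^j(1-Q1)\le1$. As $U$ commutes with $g$,
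$$
\eta V(\sigma\circ g)=c^{-1}\eta\big((U\sigma)\circ g\big)\le1 .
$$
Letting $z\uparrow1$ yields $\lambda(\sigma\circ g)\le1$. This contradicts (3) when $|\det g|<1$.

*Step 2: construction of $\tilde q$.* A suitably weighted sum of the indicators of the sets in M1 is a function $r>0$ for which $u=\sum_{j\ge0}K^jr$ is bounded. After averaging $r$ over permutations, $u$ is symmetric and positive, and $Ku=u-r<u$.

For $x\in E_N$, let $\bar u(x)=N^{-1}\sum_iu(x_{-i})$. For $x\in E_n$,
$$
u^*(x):=\int\bar u(x,y)\,q(y\mid x)\,\mathrm dy=\frac{u(x)+n\,Ku(x)}N<u(x).
$$
Define $\tilde q(y\mid x)=q(y\mid x)\,\bar u(x,y)/u^*(x)$. For every $x\in E_N$, the inequality of arithmetic and geometric means gives
$$
\mathrm{CV}(\tilde q,x)-\mathrm{CV}(q,x)=\log\bar u(x)-\frac1N\sum_i\log u^*(x_{-i})>\log\bar u(x)-\frac1N\sum_i\log u(x_{-i})\ge0 .
$$

Finally, the negative part of $\log\{f(X_i)/q(X_i\mid X_{-i})\}$ is integrable for any estimator. By exchangeability,
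$$
R_n(q,f)=\mathbb E_f\Big[\frac1N\sum_i\log f(X_i)-\mathrm{CV}(q,X^{(N)})\Big],
$$
and likewise for $\tilde q$. The statement about risks follows. ∎

### A.2 Proof of Theorem 2

We compare the best $\mathcal G$-equivariant estimator with the best $\mathcal T$-equivariant one. Left Haar measures on the two groups are
$$
\mathrm d\mu_{\mathcal T}=\prod_iC_{ii}^{-i-1}\,\mathrm db\,\mathrm dC,\qquad \mathrm d\mu_{\mathcal G}\propto|\det C|^{-d-1}\,\mathrm db\,\mathrm dC .
$$
We normalise $\mu_{\mathcal G}$ to be the image, under $(a,O)\mapsto aO$, of the product of $\mu_{\mathcal T}$ and the uniform law on the orthogonal group. For $k\ge d+1$, let
$$
M_k^{\mathcal H}(x)=\int_{\mathcal H}m_k(hx)\,|\det h|^k\,\mu_{\mathcal H}(\mathrm dh).
$$
This function is symmetric in the $k$ points.

For $a\in\mathcal H$ with matrix $A$, the map $h\mapsto ha$ has Jacobian $|\det A|^d$ on $\mathcal G$ and $\prod_iA_{ii}^{d+1-i}$ on $\mathcal T$. Therefore
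$$
M_k^{\mathcal H}(ax)=\chi_{\mathcal H}(a)\,|\det a|^{-k}M_k^{\mathcal H}(x),\qquad \chi_{\mathcal G}(a)=|\det A|,\quad\chi_{\mathcal T}(a)=\prod_iA_{ii}^{2i-d}.\tag{4}
$$

The next two lemmas are proved in Appendix A.6. The first is a form of the usual representation of the law of a maximal invariant (Eaton, 1989).

**Lemma 1.** *Given an $\mathcal H$-frame $t$, put $T=t(X^{(n)})$, $S=T^{-1}X^{(n)}$ and $Y=T^{-1}X_{n+1}$. Let $q^{\mathcal H}$ be the $\mathcal H$-equivariant estimator whose value at a shape $s$ is the conditional density of $Y$ given $S=s$.*

*(i) For every $\mathcal H$-equivariant $q$,*
$$
\mathbb E\,\mathrm{KL}(p_n\|q)=\mathbb E\,\mathrm{KL}(p_n\|q^{\mathcal H})+\mathbb E\,\mathrm{KL}(q^{\mathcal H}\|q),\qquad \mathbb E\rho^2(q^{\mathcal H},q)\le\mathbb E\rho^2(p_n,q).
$$
*Moreover, $\Delta_n^{\mathcal H}(\Pi)=\mathbb E\,\mathrm{KL}(p_n\|q^{\mathcal H})$ equals the conditional mutual information $I(T;Y\mid S)$.*

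*(ii) Almost surely, $0<M_k^{\mathcal H}(X^{(k)})<\infty$ and $q^{\mathcal H}=M_{n+1}^{\mathcal H}/M_n^{\mathcal H}$.*

**Lemma 2.** *For all real $y$ and $\omega$,*
$$
1-\cos\omega y\le(1+\omega^2)(e^{-y}-1+y),\qquad 1-\cos y\le8(1-e^{-y/2})^2 .
$$

*Step 1: reduction to an increment.* Lemma 1(i), applied with $\mathcal H=\mathcal T$ and $q=q^{\mathcal G}$, gives
$$
\Delta_n(\Pi)=\Delta_n^{\mathcal T}(\Pi)+\mathbb E\,\mathrm{KL}(q^{\mathcal T}\|q^{\mathcal G}).\tag{5}
$$

Let $\Phi_k=\log(M_k^{\mathcal T}/M_k^{\mathcal G})$, defined where both terms are positive and finite. This set is symmetric and $\mathcal T$-invariant, and it has probability one. By (4),
$$
\Phi_k(ax)=\Phi_k(x)+\ell(a),\qquad a\in\mathcal T .
$$
So, whatever the prior, $\Phi_k$ is an equivariant estimator of $\ell$.

Put $\xi=\Phi_N(X^{(N)})-\Phi_n(X^{(n)})$. By Lemma 1(ii), $\xi$ is the value of $\log(q^{\mathcal T}/q^{\mathcal G})$ at $X_N$. It is $\mathcal T$-invariant, so its law is the same whether $X_N$ is drawn from $p_n$ or from $q^{\mathcal T}$. Hence $\mathbb Ee^{-\xi}\le1$, and
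$$
\mathbb E\,\mathrm{KL}(q^{\mathcal T}\|q^{\mathcal G})=\mathbb E\xi\ge\mathbb E(e^{-\xi}-1+\xi),\qquad
\mathbb E\rho^2(q^{\mathcal T},q^{\mathcal G})\ge\mathbb E(1-e^{-\xi/2})^2 .\tag{6}
$$

*Step 2: a Cramér–Rao bound.* For $\Pi$-almost every $f$, both $\Phi_n$ and $\Phi_N$ are defined almost surely under $f$. Fix such an $f$ with $J=J(f)<\infty$, and fix $\omega>0$.

Let $V_k=e^{\mathrm i\omega\Phi_k}$, set to zero where $\Phi_k$ is undefined. Put $z=\mathbb E_fV_N$ and $v=\mathbb E_f|V_N-z|^2=1-|z|^2$. Let $F$ and $F_a$ be the $N$-fold products of $f$ and $f_a$. The mean of $V_N$ under $F_a$ is $e^{\mathrm i\omega\ell(a)}z$. By the Cauchy–Schwarz inequality and $\rho^2(F,F_a)\le N\rho^2(f,f_a)$,
$$
|z|^2\,|e^{\mathrm i\omega\ell(a)}-1|^2=\Big|\int(V_N-z)(F_a-F)\Big|^2\le N\rho^2(f,f_a)\int|V_N-z|^2\big(\sqrt{F_a}+\sqrt F\big)^2 .
$$
As $a\to\mathrm{id}$, we have $F_a\to F$ in $L^1$, so the last integral tends to $4v$. Dividing by $\ell(a)^2$ and taking the lower limit gives $\omega^2(1-v)\le NJv$, that is,
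$$
v\ge\frac{\omega^2}{NJ+\omega^2}.
$$

*Step 3: the contribution of one observation.* The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable (Boucheron et al., 2013, Theorem 3.1). Since $V_N$ is symmetric and $V_n$ does not involve $X_N$,
$$
v\le N\,\mathbb E_f|V_N-V_n|^2=2N\,\mathbb E_f(1-\cos\omega\xi).
$$
Together with Step 2 and Lemma 2, this gives
$$
\mathbb E_f(e^{-\xi}-1+\xi)\ge\sup_{\omega>0}\frac{\omega^2}{2N(1+\omega^2)(NJ+\omega^2)}=\gamma_n(f),
$$
the supremum corresponding to $\omega^4=NJ$. The inequality is trivial when $J(f)=\infty$. Integrating over $f$ and using (6),
$$
\mathbb E\,\mathrm{KL}(q^{\mathcal T}\|q^{\mathcal G})\ge\int\gamma_n\,\mathrm d\Pi .\tag{7}
$$
With (5), this proves the first bound.

For the second bound, take $\omega=1$. The second inequality of Lemma 2 gives
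$$
\mathbb E_f(1-e^{-\xi/2})^2\ge\frac1{16N(NJ+1)}\ge\frac{\gamma_n(f)}8 .
$$
An affine equivariant $q$ is equivariant for both groups. Lemma 1(i) and the triangle inequality therefore give $\mathbb E\rho^2(q^{\mathcal T},q^{\mathcal G})\le4\,\mathbb E\rho^2(p_n,q)$, and (6) completes the proof. ∎

### A.3 Proof of Proposition 1

Condition on $(\alpha,\pi)$. By (1) and the $\mathcal T$-invariance of $J$ and $\kappa$, we may assume $m_0=0$ and $S_0=I$.

The curve $\tau\mapsto N_d(e^{\tau\Lambda}\mu,\,e^{\tau\Lambda}\Sigma e^{\tau\Lambda})$ has constant Fisher information
$$
\mathcal I(\mu,\Sigma)=\mu^\intercal\Lambda\Sigma^{-1}\Lambda\mu+D+\operatorname{Tr}(\Lambda\Sigma\Lambda\Sigma^{-1}).
$$
Its squared Hellinger distance from its starting point is thus at most $\tau^2\mathcal I/4$. By joint convexity of $\rho^2$, a Gaussian mixture $f$ with mixing measure $P$ satisfies
$$
J(f)\le D^{-2}\int\mathcal I\,\mathrm dP .\tag{8}
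$$

The inverse-Wishart moment formulae (Gupta and Nagar, 2000, Chapter 3) give
$$
\mathbb E\Sigma^{-1}=\nu_0I,\qquad \mathbb E[\Sigma^{-1}\Lambda\Sigma]=\frac{(\nu_0-1)\Lambda-\operatorname{Tr}(\Lambda)I}{\nu_0-d-1}.
$$
Since $\operatorname{Tr}\Lambda=0$ and $\operatorname{Tr}\Lambda^2=D$, the mean of $\mathcal I$ under the base measure is
$$
\nu_0\operatorname{Tr}(\Lambda B_0\Lambda)+D+\frac{(\nu_0-1)D}{\nu_0-d-1}\le D\,\kappa(\pi).
$$
Hence $\int J\,\mathrm d\Pi\le\bar\kappa/D$. As $\gamma_n$ is a convex decreasing function of $J$, the claim follows from Theorem 2 and Jensen's inequality. ∎

### A.4 Proof of Theorem 3

We use a separation argument of the kind familiar from complete class theorems. By (2), Lemma 1, (5) and (7), every prior $\Pi$ has a $\mathcal T$-equivariant estimator $q^{\mathcal T}$ with
$$
\int R_n(q^{\mathcal T},f)\,\mathrm d\Pi+\int\gamma_n\,\mathrm d\Pi\le\int R_n(q,f)\,\mathrm d\Pi .\tag{9}
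$$

Let $\beta$ be the law of the standard $\mathcal T$-shape of a standard Gaussian sample of size $n$. It dominates the law of that shape under every $f$. Define
$$
\mathcal W=\Big\{w\in L^2(\beta\otimes\mathrm{Leb}):\ w\ge0,\ \int w(s,y)^2\,\mathrm dy\le1\ \text{ for almost all }s\Big\}.
$$
This set is convex, closed and bounded, hence weakly compact.

For $w\in\mathcal W$, the function $w^2$ extends to a $\mathcal T$-equivariant sub-probability estimator $q_w$. Its risk
$$
r_f(w)=\mathbb E_f\log\{f(X_N)/q_w(X_N\mid X^{(n)})\}
$$
is convex in $w$. Since $\mathbb E_f[q_w/f]\le1$, the negative parts of the integrands are uniformly integrable. By Fatou's lemma, $r_f$ is lower semicontinuous in norm. Therefore the sets
$$
\mathcal W_{f,\varepsilon}=\{w\in\mathcal W:\ r_f(w)\le R_n(q,f)-\gamma_n(f)+\varepsilon\},
$$
indexed by $\varepsilon>0$ and by the densities $f$ with $R_n(q,f)<\infty$, are weakly compact.

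We claim that they have the finite intersection property. Suppose that $\bigcap_{j\le k}\mathcal W_{f_j,\varepsilon}=\emptyset$. Let $\mathcal C$ be the set of $z\in\mathbb R^k$ for which some $w\in\mathcal W$ satisfies
$$
z_j\ge r_{f_j}(w)-R_n(q,f_j)+\gamma_n(f_j),\qquad j=1,\dots,k .
$$
It is convex, it is nonempty because $q$ is $\mathcal T$-equivariant, and it misses $\{z:\max_jz_j<\varepsilon\}$. By separation, there is a probability vector $(c_j)$ with $\sum_jc_jz_j\ge\varepsilon$ on $\mathcal C$.

Take $\Pi=\sum_jc_j\delta_{f_j}$ in (9). For $0<\tau<1$, the estimator $(1-\tau)q^{\mathcal T}+\tau q$ has finite risk at every $f_j$. It gives a point of $\mathcal C$ with $\sum_jc_jz_j\le-\log(1-\tau)$, a contradiction for small $\tau$.

Some $w$ thus belongs to all the sets $\mathcal W_{f,\varepsilon}$. The estimator $\tilde q=q_w+(1-\int q_w)\,q$ is $\mathcal T$-equivariant and has risk at most $r_f(w)$. When $R_n(q,f)=\infty$ there is nothing to prove. ∎

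### A.5 Proof of Proposition 2 and Theorem 4

For a probability measure $H$ on $\mathcal H$ and $u\in\mathcal H$, let $Hu$ be the law of $hu$ when $h\sim H$. The following lemmas are proved in Appendix A.6. The first is in the spirit of the information-theoretic minimax argument of Liang and Barron (2004).

**Lemma 3.** *Let $\Pi$ be the law of $(f_0)_h$, where the random density $f_0$ and $h\sim H$ are independent. Let $Z_1,Z_2,\dots$ be a sample from $f_0$. For any $\mathcal H$-frame $t$ on $E_n$,*
$$
\sum_{k\ge n}\Delta_k^{\mathcal H}(\Pi)\le\mathbb E\,\mathrm{KL}\big(H\,t(Z^{(n)})\,\big\|\,H\big).
$$

**Lemma 4.** *Suppose that $Z=(Z_1,\dots,Z_{d+1})$ has a bounded density and a finite moment of some positive order.*

*(i) For every nonzero polynomial $P$, the variable $\log|P(Z)|$ has moments of all orders.*

*(ii) For every $\varepsilon>0$, there is a probability measure $H$ on $\mathcal T$ with $\mathbb E\,\mathrm{KL}(H\,t_{\mathcal T}(Z)\|H)<\varepsilon$. If $d=1$, the same holds for $\mathcal G$ and $t_{\mathcal G}$.*

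*Proof of Proposition 2.* Every Gaussian density is the image of $N_d(0,I)$ under an element of $\mathcal T$. The law of the $\mathcal T$-shapes is therefore the same for all priors on Gaussian densities. So are $q^{\mathcal T}$, $q^{\mathcal G}$ and the last term of (5). By Lemmas 3 and 4, $\Delta_n^{\mathcal T}$ can be made arbitrarily small. The infimum thus equals $\mathbb E\xi$, which we compute under the point mass at $N_d(0,I)$.

In this case $M_k^{\mathcal T}$ and $M_k^{\mathcal G}$ depend on $x$ only through its mean $\bar x$ and its scatter matrix $W_k=\sum_i(x_i-\bar x)(x_i-\bar x)^\intercal$. When $\bar x=0$ and $W_k=I$,
$$
M_k^{\mathcal G}(x)=\int M_k^{\mathcal T}(Ox)\,\mathrm dO=M_k^{\mathcal T}(x).
$$
Hence $\Phi_k=\sum_i(2i-d-1)\log L_{ii}$, where $W_k=LL^\intercal$ is the Cholesky factorisation. Bartlett's decomposition gives $L_{ii}^2\sim\chi^2_{k-i}$, so $\mathbb E\xi=\delta_n$.

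The expression in braces in $\delta_n$ equals $n^{-1}+(i+\frac12)n^{-2}+O(n^{-3})$. The expansion follows from $\sum_i(2i-d-1)=0$ and $\sum_i(2i-d-1)\,i=D/2$.

Finally, $q^{\mathcal G}$ is a multivariate Student predictive density, with finite constant risk on Gaussian densities. By (2), no estimator improves on it by more than $\Delta_n(\Pi)$ on average under $\Pi$. Taking the infimum over $\Pi$ proves the last statement. ∎

*Proof of Theorem 4.* Let $\tilde X_1,\tilde X_2,\dots$ be a sample from $\tilde f_\pi$. Each $\tilde X_i$ has moments of all orders below $\nu_0-d+1$. By Jensen's inequality, the joint density of $d+1$ of them is bounded by $\mathbb E\det(2\pi\Sigma_1)^{-(d+1)/2}<\infty$. Lemma 4 therefore applies, and part (i) follows from Lemma 3 and (1), with the law of $\pi_h$ as hyperprior.

For the lower bound in (ii), (8) gives, for every $g\in\mathcal G$,
$$
J\big((\tilde f_\pi)_g\big)\le c(g)\sum_jw_j\,(1+\|\mu_j\|^2+\|\Sigma_j\|)\,\|\Sigma_j^{-1}\| .
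$$
The sum has finite mean. Hence $J<\infty$ almost surely under $\Pi$, and Theorem 2 yields $\Delta_n\ge N^{-2}\,\mathbb E\big[\tfrac12(1+\sqrt J)^{-2}\big]$.

For the upper bound, put $Z_i=\Sigma_*^{-1/2}(\tilde X_i-\mu_*)$. Let $\bar Z$ and $\hat\Sigma=LL^\intercal$ be the mean and covariance of $Z^{(n)}$, with divisor $n$ and Cholesky factor $L$. Let $O$ be the Gram–Schmidt orthonormalisation of the vectors $L^{-1}(Z_{i+1}-Z_1)$, $i\le d$. The map $x\mapsto LOx+\bar Z$ defines a $\mathcal G$-frame.

Right multiplication by this frame sends $(C,b)$ to $(CLO,\,b+C\bar Z)$. For the Gaussian law $H$, the divergence in Lemma 3 is therefore
$$
\frac d2\big(\operatorname{Tr}\hat\Sigma-d-\log\det\hat\Sigma+\|\bar Z\|^2\big).
$$
We have $\mathbb E\|\bar Z\|^2=d/n$. Also $\lambda-1-\log\lambda\le(\lambda-1)^2\{1+4\log^+(1/\lambda)\}$ for $\lambda>0$. So it suffices to prove
$$
\mathbb E\Big[\|\hat\Sigma-I\|^2\big\{1+\log^+\big(1/\lambda_{\min}(\hat\Sigma)\big)\big\}\Big]=O(1/n).\tag{10}
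$$

Since $\Sigma_*\succeq\sum_jw_j\Sigma_j$, we have $\|\Sigma_*^{-1}\|\le\sum_jw_j\|\Sigma_j^{-1}\|$, which has moments of all orders. As $\nu_0-d+1>4$, it follows that $\mathbb E\|Z_1\|^{4p}<\infty$ for some $p>1$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $f_0$, gives $\mathbb E\|\hat\Sigma-I\|^{2p}=O(n^{-p})$.

Next, split the sample into $\lfloor n/(d+1)\rfloor$ blocks of size $d+1$. Then $n\hat\Sigma$ dominates the sum of the scatter matrices of the blocks. Thus $\lambda_{\min}(\hat\Sigma)$ is at least $\{2(d+1)\}^{-1}$ times the average of their smallest eigenvalues.

For one block, the reciprocal of that eigenvalue is at most $\|\Sigma_*\|(\operatorname{Tr}W)^{d-1}/\det W$, where $W$ is the scatter matrix of the corresponding $\tilde X_i$. By Lemma 4(i) and $\mathbb E\|\Sigma_*\|<\infty$, its $\log^+$ has moments of all orders. By convexity of $\lambda\mapsto\{\log^+(1/\lambda)\}^r$ for $r\ge1$, every moment of $\log^+(1/\lambda_{\min}(\hat\Sigma))$ is bounded uniformly in $n$. Hölder's inequality now gives (10). ∎

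### A.6 Proof of additional lemmas

*Proof of Lemma 1.* An equivariant estimator is determined by its values at shapes, and these values are arbitrary. Both divergences are invariant under changes of variable, so
$$
\mathbb E\,\mathrm{KL}(p_n\|q)=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid T,S)\,\|\,q(\cdot\mid S)\big)=I(T;Y\mid S)+\mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid S)\,\|\,q(\cdot\mid S)\big).
$$
The Hellinger bound is Jensen's inequality conditionally on $S$. This proves (i), and shows that $q^{\mathcal H}$ is almost surely the same for all frames.

For (ii), use the standard frame. Lebesgue measure on the first $d+1$ points is $\mathrm db\,\mathrm dC$ in terms of $t_{\mathcal G}$. Hence Lebesgue measure on $E_k$ factorises as $|\det t|^k\mu_{\mathcal H}(\mathrm dt)\,\beta_k(\mathrm ds)$, where $\beta_{k+1}=\beta_k\otimes\mathrm{Leb}$. The shape of $X^{(k)}$ thus has density $M_k^{\mathcal H}$ with respect to $\beta_k$. This proves (ii) at shapes, and (4) extends it to their orbits. ∎

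*Proof of Lemma 2.* For $y\le0$, both inequalities follow from $1-\cos u\le u^2/2$, $e^{-y}-1+y\ge y^2/2$ and $e^{-y/2}-1\ge|y|/2$.

Let $y>0$. The inequality $\tanh(y/2)\le y/2$ gives $e^{-y}-1+y\ge y^2/(2+y)$. The inequality $\sin^{-2}u\ge u^{-2}+\frac13$ gives $1-\cos\omega y\le\omega^2y^2/(2+\omega^2y^2/6)$. The first claim follows because
$$
(1+\omega^2)\Big(2+\frac{\omega^2y^2}6\Big)-\omega^2(2+y)\ge2-\omega^2y+\frac{(\omega^2y)^2}6>0 .
$$
For the second claim,
$$
1-\cos y\le\min(y^2/2,\,2)\le\frac{8y^2}{(2+y)^2}\le8(1-e^{-y/2})^2 .\qquad∎
$$

*Proof of Lemma 3.* Realise the data as $X_i=hZ_i$, and use the frame $T=t(X^{(n)})=h\,t(Z^{(n)})$ for every sample size $k\ge n$. The shapes $S_k=T^{-1}X^{(k)}=t(Z^{(n)})^{-1}Z^{(k)}$ are functions of $Z=(Z_i)_{i\ge1}$. By Lemma 1 and the chain rule,
$$
\sum_{k\ge n}\Delta_k^{\mathcal H}(\Pi)=\sum_{k\ge n}I(T;S_{k+1}\mid S_k)\le I(T;Z)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(T\mid Z)\,\|\,H\big).\qquad∎
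$$

*Proof of Lemma 4.* (i) There are $c,a,b>0$ such that, for $R\ge1$ and $\epsilon<1$, the set $\{\|z\|\le R,\ |P(z)|<\epsilon\}$ has volume at most $cR^a\epsilon^b$. Choosing for $R$ a small negative power of $\epsilon$ shows that $\mathbb P(|P(Z)|<\epsilon)$ decays like a power of $\epsilon$. The upper tail of $|P(Z)|$ also decays polynomially.

(ii) Represent $h\in\mathcal T$ by the matrix $\begin{pmatrix}1&0\\ b&C\end{pmatrix}$, with indices $0,\dots,d$. Factor it as $\Gamma E$, with $\Gamma$ unit lower triangular and $E=\mathrm{diag}(1,e^{\tau_1},\dots,e^{\tau_d})$. Under $H$, let all coordinates be independent, with $\tau_i\sim N(0,s_d^2)$ and, for $i>j$, with $\Gamma_{ij}$ Cauchy of scale $s_j$.

Write $t_{\mathcal T}(Z)=\Gamma'E'$, with log-diagonal entries $\tau_i'$. Each $e^{2\tau_i'}$ is a ratio of nonzero polynomials in $Z$, so $\tau_i'$ has moments of all orders by (i). We have
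$$
h\,t_{\mathcal T}(Z)=\Gamma(E\Gamma'E^{-1})\cdot EE' .
$$
Thus $\tau_i$ is shifted by $\tau_i'$, and $\Gamma_{ij}$ is shifted by
$$
\zeta_{ij}=\sum_{j<l\le i}\Gamma_{il}\,(E\Gamma'E^{-1})_{lj}.
$$
This shift involves only $Z$, $\tau$ and the columns $l>j$ of $\Gamma$, and $\mathbb E\log^+|\zeta_{ij}|<\infty$.

Two Cauchy laws of scale $s$ whose centres differ by $\zeta$ have divergence $\log\{1+\zeta^2/(4s^2)\}$ (Chyzak and Nielsen, 2019). The chain rule, applied in the order $\tau$, column $d-1$, …, column $0$, gives
$$
\mathbb E\,\mathrm{KL}(H\,t_{\mathcal T}(Z)\|H)=\sum_i\frac{\mathbb E\tau_i'^2}{2s_d^2}+\sum_{i>j}\mathbb E\log\Big(1+\frac{\zeta_{ij}^2}{4s_j^2}\Big).
$$
By dominated convergence, this is less than $\varepsilon$ if $s_d,s_{d-1},\dots,s_0$ are chosen large enough, in that order.

For $d=1$ and the group $\mathcal G$, multiply $C$ by an independent uniform sign. The sign contributes nothing to the divergence. ∎
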